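\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.1cm]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\disc}{disc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bg}{\overline{g}}
\newcommand{\eps}{\varepsilon}

\title{Volume of block-separable sublevel sets:\\ A square-root law for the cost of precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
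We study how the cost of computing a volume in high dimension grows with the number $p$ of correct bits. The sets considered are cut out of a box by a fixed number of block-separable polynomial inequalities, of bounded degree and block size. Neither convexity nor homogeneity is assumed.

We give a deterministic algorithm whose running time is $2^{O(\sqrt p)}$ times a polynomial in the input length, hence smaller than every power of the inverse error. The error is measured against the volume of the box. It can be measured against the unknown volume when the summands are nonnegative and have a common zero, at the price of a factor polynomial in an upper bound on the constraints. For knapsack polytopes this factor disappears.

Under the exponential time hypothesis, the exponent $\sqrt p$ is optimal, already for two convex quasi-homogeneous constraints with different weights. In contrast, when the constraints are positive and quasi-homogeneous with the same weights and degree, and their common sublevel set lies in the box, we compute the volume in time polynomial in the input length and in $p$.
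\end{abstract}

\section{Introduction}

Given polynomials $g_1,\dots,g_k$ and the box $B:=[-1,1]^n$, consider the set
\begin{equation}\label{eq:K}
K:=\{x\in B: g_1(x)\le 1,\ \dots,\ g_k(x)\le 1\}.
\end{equation}
We ask how much work is needed to certify $p$ bits of $\vol K$ when the dimension $n$ is large.

For one positive quasi-homogeneous polynomial whose unit sublevel set lies in $B$, Henrion and Lasserre \cite{HL} obtain two-sided bounds that converge geometrically in the number of moments of a pushforward measure. If the polynomial is block-separable, these moments are cheap in any dimension. Their paper ends with two proposals: to treat several quasi-homogeneous constraints with individual weights, and to give up quasi-homogeneity. We determine the worst-case cost of precision for both in the block-separable setting.

\paragraph{Exact computation}
Dyer and Frieze \cite{DF} proved that computing $\vol K$ exactly is \#P-hard for a single linear constraint, in which case $K$ is a \emph{knapsack polytope}. One therefore does not expect an algorithm polynomial in both $n$ and $p$ for all separable constraints. This leaves open every growth rate in $p$ between polynomial and exponential.

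\paragraph{Approximation schemes}
For convex sets, randomized algorithms reach relative error $\eps=2^{-p}$ in time polynomial in $n$ and $1/\eps$ \cite{DFK}. Deterministic schemes are due to Ando and Kijima \cite{AK} for a fixed number of knapsack constraints, and to Gunluk \cite{Gunluk} for a fixed number of sums of nonnegative, nondecreasing, convex univariate functions; see also \cite{Costandin}. The time bounds of \cite{DFK,AK,Gunluk} are all exponential in $p$. For the discrete analogue, counting $0/1$ knapsack solutions, this is unavoidable under the exponential time hypothesis, since $n+2$ bits give the exact count.

\paragraph{High-precision methods}
Lairez, Mezzarobba and Safey El Din \cite{LMS} compute the volume of a \emph{fixed} compact basic semialgebraic set in time quasi-linear in $p$, with no polynomial bound in the dimension. The moment-SOS hierarchy \cite{HLS} also applies to general sets, but its matrices have size $\binom{n+r}{n}$ at order $r$.

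\paragraph{Scope of this paper}
We show that the correct growth rate is $2^{\Theta(\sqrt p)}$, the lower bound being conditional on the exponential time hypothesis. To our knowledge, no algorithm polynomial in the input length and subpolynomial in $1/\eps$ was available before, even for knapsack polytopes and even with randomization. Our results concern bit complexity. The constants in the exponents are large, and we report no implementation.

\subsection{Block-separable polynomials}

Three positive integers $k,b,d$ are fixed throughout, and implied constants may depend on them.

\begin{assumption}[Block separability]\label{ass:sep}
The variables are split into blocks $x_1,\dots,x_J$ of at most $b$ coordinates each, and
\[
g_j(x)=\sum_{i=1}^J g_{ij}(x_i),\qquad j=1,\dots,k,
\]
where the $g_{ij}$ are polynomials of degree at most $d$ with rational coefficients.
\end{assumption}

This assumption is in force everywhere. We denote by $L\ge\max(n,2)$ the bit length of the input, and we put $G:=(g_1,\dots,g_k)$ and $G_i:=(g_{i1},\dots,g_{ik})$. The next assumption is used for relative errors.

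\begin{assumption}[Packing form]\label{ass:pack}
The $g_{ij}$ are nonnegative on $B$ and vanish simultaneously at some point of $B$. An integer $\bg\ge2$ is given such that $g_j\le\bg$ on $B$ for all $j$.
\end{assumption}

A polynomial $g$ is \emph{quasi-homogeneous} with positive integer weights $w$ and degree $m$ if multiplying the $l$-th coordinate by $t^{w_l}$, for every $l$, multiplies $g$ by $t^m$. It is \emph{positive} if $g>0$ away from the origin. Positive quasi-homogeneous constraints are in packing form, whatever their weights.

\paragraph{Running example}
Identify $\R^{2J}$ with $\C^J$ and take, for positive rationals $\beta_i$,
\begin{equation}\label{eq:example}
g_1=\sum_{i=1}^J|x_i|^2,\qquad g_2=\sum_{i=1}^J\beta_i|x_i|^4 .
\end{equation}
Both polynomials are convex, positive and quasi-homogeneous of degree $4$, with weights $(2,\dots,2)$ and $(1,\dots,1)$ respectively. Each of the two sublevel sets has a volume in closed form, and the joint moments of $(g_1,g_2)$ are easy to compute. Their intersection will nevertheless be a worst case.

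\subsection{Contribution}

The main result is the following.

\begin{theorem}[Square-root upper bound]\label{thm:upper}
Under Assumption~\ref{ass:sep}, there is a deterministic algorithm which, given an integer $p\ge1$, returns a rational number $V$ such that
\begin{enumerate}[label=\textup{(\alph*)},itemsep=2pt]
\item $|V-\vol K|\le 2^{-p}\vol B$, in $L^{O(1)}\,2^{O(\sqrt p)}$ bit operations;
\item $|V-\vol K|\le 2^{-p}\vol K$, in $(L\bg)^{O(1)}\,2^{O(\sqrt p)}$ bit operations, if Assumption~\ref{ass:pack} also holds.
\end{enumerate}
\end{theorem}

Thus $\log^2L$ bits are available in polynomial time, whereas a cost polynomial in $1/\eps$ gives $O(\log L)$ bits. For monotone constraints the parameter $\bg$ can be removed. This covers the sets of \cite{AK}, and those of \cite{Gunluk} that are defined by polynomials of bounded degree.

\begin{corollary}[Monotone constraints]\label{cor:mono}
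Let $f_{ij}$ be rational univariate polynomials of degree at most $d$, nondecreasing on $[0,1]$, and let $c_j>\sum_if_{ij}(0)$ be rational. The volume of $\{x\in[0,1]^n:\sum_if_{ij}(x_i)\le c_j,\ j\le k\}$ can be computed deterministically with relative error $\eps\le1/2$ in time $L^{O(1)}\,2^{O(\sqrt{\log(1/\eps)})}$.
\end{corollary}

The exponential time hypothesis (ETH) states that \textsc{3-Sat} with $v$ variables cannot be solved in deterministic time $2^{o(v)}$.

\begin{theorem}[Matching lower bound]\label{thm:lower}
Consider either the class of knapsack polytopes or the class \eqref{eq:example}, restricted to instances in packing form with $\bg=O(n^2)$. Approximating $\vol K$ within $2^{-p}\vol B$, with $p$ in unary, is \#P-hard. Under ETH, it cannot be done in deterministic time $L^{O(1)}\,2^{o(\sqrt p)}$.
\end{theorem}

So the polynomial dependence on $p$ found in \cite{HL} does not survive individual weights, unless $\mathrm{FP}=\#\mathrm P$. It does survive when the weights are shared.

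\begin{theorem}[Common weights]\label{thm:common}
Under Assumption~\ref{ass:sep}, let $g_1,\dots,g_k$ be positive and quasi-homogeneous with the same weights and the same degree, and let $\{x\in\R^n:\max_jg_j(x)\le1\}\subset B$. Then $\vol K$ can be computed deterministically with relative error $2^{-p}$ in $(Lp)^{O(1)}$ bit operations.
\end{theorem}

The square root comes from a balance between two costs. We single out $O(N)$ blocks, the \emph{head}. Integrating over them smooths the indicator of the constraints so much that, on the range of the other blocks, the result is within $2^{-p}$ of a polynomial of degree $L^{O(1)}2^{O(p/N)}$. The other blocks, the \emph{tail}, then enter only through their pushforward moments, as in \cite{HL}. The head itself is integrated to high precision at cost $2^{O(N)}$. Taking $N\approx\sqrt p$ gives Theorem~\ref{thm:upper}.

\section{Head--tail pushforward representation}\label{sec:split}

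Let $\mu$ be the uniform probability measure on $B$ and $\E$ the corresponding expectation. The vectors $G_i(x_i)$ are independent under $\mu$, and $\mu(K)=2^{-n}\vol K$. Inequalities between a vector and a scalar are read componentwise.

We use two classical estimates \cite[Sec.~7]{CCW}. There is $C=C(b,d)\ge1$ with the following property. Let $P$ be a real nonconstant polynomial of degree at most $d$ in one block, and let $\|P\|$ be the largest modulus of a coefficient other than the constant term. Then
\begin{equation}\label{eq:vdc}
|\E\, e^{\ii P}|\le C\|P\|^{-1/d},\qquad \mu\{|P|\le\eps\}\le C(\eps/\|P\|)^{1/d}.
\end{equation}

\subsection{Smoothing the indicator}

Fix an integer $R=2^{O(L)}$ with $R\ge1+\sum_{i,j}\max_B|g_{ij}|$. From now on $\eps\in(0,2^{-L})$ is a rational smoothing parameter. Let $h_1$ be the trapezoidal function equal to $1$ on $[-R,1]$ and to $0$ outside $[-R-\eps,1+\eps]$, and let $h(u):=\prod_{j=1}^kh_1(u_j)$.

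\begin{lemma}[Smoothing]\label{lem:smooth}
We have $|\E h(G)-\mu(K)|\le kC(2^L\eps)^{1/d}$, and
\[
1\le\Omega:=(2\pi)^{-k}\|\hat h\|_{L^1}=O\bigl(\log^k(1/\eps)\bigr).
\]
\end{lemma}

\begin{proof}
The function $h(G)$ differs from $\mathbf 1_K$ only where $1<g_j<1+\eps$ for some $j$. If $g_j$ is constant this never happens, since $\eps<2^{-L}$. Otherwise $\|g_{ij}\|\ge2^{-L}$ for some $i$, and we apply \eqref{eq:vdc} with the other blocks fixed. Next, $\Omega\ge h(0)=1$. The upper bound on $\Omega$ follows from $|\hat h_1(t)|\le\min\{R+2,\ 2/|t|,\ 4/(\eps t^2)\}$.
\end{proof}

\subsection{Choice of the head}

Write $G_i(x_i)=G_i(0)+\sum_{\alpha\ne0}a_{i\alpha}x_i^\alpha$, and call $a_{i\alpha}\in\Q^k$ the \emph{coefficient vectors} of block $i$. From any family of such vectors, exhaustive search extracts in polynomial time a basis of their span with largest Gram determinant. We call it a \emph{spanner}. By Cramer's rule, every vector of the family has coordinates in $[-1,1]$ in this basis.

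Given $N\ge1$, repeat the following $N$ times: compute a spanner of the coefficient vectors of the remaining blocks, and remove the blocks that supplied its elements. The removed blocks form the head $H$, so that $|H|\le kN$. The other blocks form the tail.

Spanners come from \cite{AwK} and repeated removal from \cite{AHY}. Separating dominant variables from the rest is familiar from the study of threshold functions \cite{Servedio,DDS}. There one exploits the regularity of the tail, whereas we exploit the smoothing produced by the head.

Let $e_1,\dots,e_{k'}$, with $0\le k'\le k$, be a spanner for the tail. Then
\[
G=X+Y,\qquad X:=\sum_{i\in H}G_i,\qquad Y:=\sum_{i\notin H}G_i=y_0+\sum_{l=1}^{k'}Z_le_l .
\]
Here $y_0$ is constant, and the $Z_l$ are block-separable polynomials with at most $L$ terms and coefficients in $[-1,1]$. Hence $|Z_l|\le L$ on $B$. By independence,
\begin{equation}\label{eq:f}
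\E h(G)=\E f(Z),\qquad\text{where}\quad f(z):=\E\, h\Bigl(X+y_0+\sum_lz_le_l\Bigr).
\end{equation}

\begin{proposition}[Smoothing by the head]\label{prop:band}
Let $A\ge\max(16,2^N)$ and $r:=\lceil6kL(CA)^d\rceil$. On $[-L,L]^{k'}$, the function $f$ is within $(2^k+1)\,\Omega A^{-N}$ of a polynomial of degree less than $r$ in each variable.
\end{proposition}

\begin{proof}
We may assume $k'\ge1$. For $t\in\R^k$ put $|t|_*:=\max_l|t\cdot e_l|$. Every $e_l$ has coordinates in $[-1,1]$ in each of the $N$ spanners. Each of these therefore contains a vector $a$ with $|t\cdot a|\ge|t|_*/k$. Thus $N$ distinct blocks of the head satisfy $\|t\cdot G_i\|\ge|t|_*/k$. By \eqref{eq:vdc} and independence,
\[
|\E\, e^{\ii t\cdot X}|\le A^{-N}\qquad\text{whenever}\quad|t|_*\ge T:=k(CA)^d .
\]
Fourier inversion gives
\[
f(z)=(2\pi)^{-k}\int\hat h(t)\,e^{\ii t\cdot y_0}\,\bigl(\E\, e^{\ii t\cdot X}\bigr)\prod_le^{\ii z_l\,t\cdot e_l}\,dt .
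\]
The region $|t|_*\ge T$ contributes at most $\Omega A^{-N}$. In its complement, replace each $e^{\ii z_lt\cdot e_l}$ by its Taylor polynomial of degree $r-1$. Each factor changes by at most $(eLT/r)^r\le2^{-r}$, and the integral by at most $2^k\Omega2^{-r}$. Finally $r\ge A\ge(\log_2A)^2\ge N\log_2A$.
\end{proof}

\section{High-precision integration over the head}\label{sec:tame}

To use Proposition~\ref{prop:band} we must evaluate $f$, at a cost exponential in $N$ alone. We reduce this task to one-dimensional projections of $X$, whose laws are convolutions with $2^{O(N)}$ singular points. The difficulty is to control these convolutions as the direction of projection varies.

We do so by restricting functions to holomorphic discs that avoid an algebraic hypersurface, in the spirit of the complex cells of Binyamini and Novikov \cite{BN}. We use freely that products, determinants, discriminants and square-free parts of polynomials in a bounded number of variables can be computed in polynomial time, as can approximations of the roots of a univariate polynomial; see \cite{BPR}.

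\subsection{Tame functions}

In this section, functions called tame have a bounded number $j$ of variables. Let $P\ne0$ be an integer polynomial and $q\ge1$ an integer. A \emph{$(P,q)$-disc} is a holomorphic map $\varphi$ from the open unit disc to $\C^j$, real on $(-1,1)$, such that everywhere
\[
\|\varphi\|_\infty\le2^q,\qquad|P\circ\varphi|\ge2^{-q}.
\]
A function on $(-1,1)$ is \emph{$(\Lambda,q)$-regular} if, on $(-1/\Lambda,1/\Lambda)$, it is within $2^{-q}$ of a function that is holomorphic and bounded by $2$ on $|z|<1/\Lambda$.

\begin{definition}
Let $\Sigma\ge2$. A Borel function $F:\R^j\to\C$ with $|F|\le1$ is \emph{$\Sigma$-tame of order $c$} if it comes with a nonzero integer polynomial $P$ of degree and bit size at most $\Sigma^c$, its \emph{singular polynomial}, such that for every $q\ge1$:
\begin{enumerate}[label=(T\arabic*),itemsep=1pt]
\item $F\circ\varphi$ is $((\Sigma q)^c,q)$-regular for every $(P,q)$-disc $\varphi$;
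\item if $x$ is rational of bit size at most $q$ and $P(x)\ne0$, a given algorithm computes $F(x)$ within $2^{-q}$ in time $(\Sigma q)^c$.
\end{enumerate}
Multiples of such a function by a Gaussian rational of bit size at most $\Sigma^c$ are also called tame.
\end{definition}

Every operation below is effective, and it produces an order that depends only on the previous order and on $j$. We nest only a bounded number of operations, so we omit the order. A quantity is \emph{moderate} if it is at most $(\Sigma q)^{O(1)}$. In proofs we normalize tame functions to be bounded by $1$.

Two observations will be used several times.
\begin{enumerate}[label=(O\arabic*),itemsep=2pt]
\item Let $P$ and $P'$ have degree and bit size $\Sigma^{O(1)}$, and let $P$ divide a power of $P'$. Then a $(P',q)$-disc is a $(P,q')$-disc for a moderate $q'$. Indeed, the exponent can be taken to be $\deg P$, and the cofactor is at most $2^{\text{moderate}}$ on the disc.
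\item Let $f_1,\dots,f_m$ be bounded by $1$ and $(\Lambda,q)$-regular, with $2^{q}\ge10m$. By the Schwarz lemma, their holomorphic approximants are bounded by $1+1/(5m)$ on $|z|<1/(40m\Lambda)$. On that disc the product of the approximants is bounded by $3/2$. At real points it is within $2m2^{-q}$ of $\prod_if_i$.
\end{enumerate}

\begin{lemma}[Elementary operations]\label{lem:elem}
The following are $\Sigma$-tame, all data having size $\Sigma^{O(1)}$:
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item the indicator of a polynomial inequality with rational coefficients;
\item a sum or a product of at most $\Sigma$ functions that are $\Sigma$-tame;
\item the composition of a $\Sigma$-tame function with a rational affine map, provided the composed singular polynomial is not zero.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Clear denominators and take the polynomial itself as singular polynomial, or $1$ if it is zero. Its sign is constant on the real diameter of a disc. (ii) Multiply the singular polynomials and use (O1) and (O2). (iii) The affine map sends discs to discs, with a moderate change of $q$. Property (T2) is immediate in the three cases.
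\end{proof}

\begin{lemma}[Piecewise polynomial approximation]\label{lem:pw}
Let $F(x,u)$, with $u\in\R$, be bounded by $1$ and satisfy \textup{(T1)}. Let $x$ be rational of bit size at most $q$, with $P(x,\cdot)\not\equiv0$. In moderate time one can compute a piecewise polynomial $\tilde F$ such that
\[
|\tilde F|\le2,\qquad\int_0^1|F(x,u)-\tilde F(u)|\,du\le2^{-q},
\]
from values of $F(x,\cdot)$ given within $2^{-2q-8}$. These values are requested at rational points where $P\ne0$, moderate in number and in bit size.
\end{lemma}

\begin{proof}
Let $D:=\deg P$ and $\delta:=2^{-q-3}/(D+2)$. Let $\Xi$ consist of $0$, $1$ and rational approximations within $\delta/4$ of the real parts of the roots of $P(x,\cdot)$. Put $\rho(u):=\operatorname{dist}(u,\Xi)$. Set $\tilde F=0$ where $\rho<\delta$; this costs at most $2^{-q-2}$.

Let $m:=q+4$. If $u\in[0,1]$ and $\rho(u)\ge\delta$, the point $u+z\rho(u)/2$ stays at distance at least $\delta/4$ from the roots for $|z|<1$. So $z\mapsto(x,u+z\rho(u)/2)$ is a $(P,q')$-disc for a moderate $q'\ge4m$. Let $\Lambda$ be an integer for which (T1) gives $(\Lambda,q')$-regularity.

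Cut $[0,1]\cap\{\rho\ge\delta\}$ into intervals on which $\rho$ is monotone and varies by a factor at most $2$, and cut each of them into $16\Lambda$ equal parts. Each part corresponds to $|z|\le1/(16\Lambda)$ in the disc centred at its midpoint. On it, by Cauchy's estimates, $F(x,\cdot)$ is within $4\cdot16^{-m}$ of a polynomial of degree less than $m$.

Define $\tilde F$ on this part by interpolating the given values at $m$ equispaced nodes. The Lebesgue constant is at most $2^m$. The error is therefore at most $(1+2^m)\,4\cdot16^{-m}+2^m2^{-2m}\le2^{-q-3}$.
\end{proof}

\subsection{Convolution with parameters}

Applying a one-variable argument $N$ times would make the order grow with $N$. The next result treats the $N$ variables together. Put $U(s):=\{u\in[0,1]^N:u_1+\dots+u_N\le s\}$.

\begin{proposition}[Convolution]\label{prop:conv}
Let $F_1(x,u),\dots,F_N(x,u)$ be $\Sigma$-tame, with $u\in\R$ and with singular polynomials of degree at most $D-2$. Then
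\[
F(x,s):=\int_{U(s)}\prod_{i=1}^NF_i(x,u_i)\,du
\]
is $\Sigma D^N$-tame, of an order independent of $N$ and $D$. The degree of its singular polynomial is bounded in terms of $N$ and $D$ only.
\end{proposition}

\begin{proof}
In this proof, moderate means at most $(\Sigma D^Nq)^{O(1)}$.

\emph{Step 1 (the singular polynomial).}
Multiply the singular polynomial of $F_i$ by $u(1-u)$, and let $P_i$ be the square-free part of the result. By (O1), $P_i$ is again a singular polynomial for $F_i$. As a polynomial in $u$, let it have degree $D_i\in[2,D]$, leading coefficient $a_i(x)$ and roots $\zeta_{i\alpha}$. Two of these roots are the constants $0$ and $1$. With $a:=\prod_ia_i$ and $E:=\prod_iD_i\le D^N$, put
\[
Q(x,s):=a(x)^E\prod_{\sigma}\Bigl(s-\sum_i\zeta_{i\sigma_i}\Bigr),\qquad P^*:=Q\prod_ia_i\disc_u(P_i),
\]
where $\sigma$ runs over the $E$ ways of choosing one root of each $P_i$. We have $Q=\det(asI-a\mathcal C)$, where $\mathcal C$ is the Kronecker sum of the companion matrices of the $P_i$. The entries of $a\mathcal C$ are integer polynomials. Hence $P^*$ is a nonzero integer polynomial, computable in time $(\Sigma D^N)^{O(1)}$, whose degree is bounded as claimed.

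\emph{Step 2 (the roots move slowly).}
Let $(x(z),s(z))$ be a $(P^*,q)$-disc. By (O1), the polynomials $a_i$, $\disc_u(P_i)$ and $Q$ are at least $2^{-\text{moderate}}$ in modulus on it. The roots are therefore simple, and they can be labelled as holomorphic functions $\zeta_{i\alpha}(z)$. By Cauchy's root bound they are at most $2^{\text{moderate}}$.

Let $\omega$ be any of the functions $\zeta_{i\alpha}-\zeta_{i\beta}$, with $\alpha\ne\beta$, or $s-\sum_i\zeta_{i\sigma_i}$. The product formulas for the discriminants and for $Q$ give $2^{-q_1}\le|\omega|\le2^{q_1}$ with $q_1$ moderate. By the Borel--Carath\'eodory inequality, $|\log(\omega(z)/\omega(0))|\le8q_1|z|$ for $|z|\le1/2$. Consequently
\begin{equation}\label{eq:slow}
|\omega(z)-\omega(0)|\le\eta\,|\omega(0)|\quad\text{for }|z|\le\rho:=\frac{\eta}{16q_1},\qquad\text{where }\eta:=\frac1{400N^3D^2}.
\end{equation}

\emph{Step 3 (a change of variables that follows the roots).}
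Let $u\in\R^N$ and $|z|\le\rho$. We interpolate the displacements $\delta_{i\alpha}(z):=\zeta_{i\alpha}(z)-\zeta_{i\alpha}(0)$ with the inverse-distance weights of Shepard \cite{Shepard}:
\[
r_{i\alpha}:=|u_i-\zeta_{i\alpha}(0)|,\qquad r_i:=\Bigl(\sum_\alpha r_{i\alpha}^{-2}\Bigr)^{-1/2},\qquad\lambda_{i\alpha}:=\frac{r_i^2}{r_{i\alpha}^2},\qquad v_i:=\sum_\alpha\lambda_{i\alpha}\delta_{i\alpha}.
\]
The sum of the $v_i$ need not match the displacement of $s$. We distribute the defect among the coordinates that are far from their roots:
\[
r_0:=\Bigl|s(0)-\sum_iu_i\Bigr|,\qquad\bar r^2:=\sum_{i=0}^Nr_i^2,\qquad v_0:=s(z)-s(0)-\sum_{i=1}^Nv_i,\qquad\psi_i(z,u):=u_i+v_i+\frac{r_i^2}{\bar r^2}\,v_0 .
\]
The roots of each $P_i$ are distinct, so $r_i^2$ and $\lambda_{i\alpha}$ are rational in $u_i$ without real poles. Also $\bar r>0$, because $Q(x(0),s(0))\ne0$. Hence $\psi=(\psi_1,\dots,\psi_N)$ is smooth in $u$ and holomorphic in $z$. It is real for real $z$, because conjugate roots have equal weights.

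We have $\sum_\alpha\lambda_{i\alpha}=1$, $r_i\le\min_\alpha r_{i\alpha}\le Dr_i$ and $\sum_\alpha\lambda_{i\alpha}r_{i\alpha}\le Dr_i$. By \eqref{eq:slow}, $|\delta_{i\alpha}-\delta_{i\beta}|\le\eta(r_{i\alpha}+r_{i\beta})$, and therefore
\[
|v_i-\delta_{i\beta}|\le2D\eta\,r_{i\beta}\qquad\text{for every }\beta.
\]
Let $\sigma_i$ minimize $r_{i\alpha}$ over $\alpha$. Applying \eqref{eq:slow} to $s-\sum_i\zeta_{i\sigma_i}$ gives
\[
|v_0|\le\eta\Bigl(r_0+\sum_ir_{i\sigma_i}\Bigr)+2D\eta\sum_ir_{i\sigma_i}\le4ND^2\eta\,\bar r .
\]
These two bounds yield
\begin{align}
\bigl|(\psi_i-\zeta_{i\beta}(z))-(u_i-\zeta_{i\beta}(0))\bigr|&\le\tfrac12r_{i\beta},\label{eq:d1}\\
\Bigl|\Bigl(s(z)-\sum_i\psi_i\Bigr)-\Bigl(s(0)-\sum_iu_i\Bigr)\Bigr|=\frac{r_0^2}{\bar r^2}|v_0|&\le\tfrac12r_0 .\label{eq:d2}
\end{align}

We now bound the derivatives in $u$, at points where no $r_i$ vanishes and then everywhere by continuity. For $i\ge1$ we have $|r_i'|\le1$ and $|\lambda_{i\alpha}'|\le4\lambda_{i\alpha}/r_i$. Since $v_i'=\sum_\alpha\lambda_{i\alpha}'(\delta_{i\alpha}-\delta_{i\sigma_i})$, we get $|v_i'|\le8D\eta$. The partial derivatives of $r_i^2/\bar r^2$ are at most $6/\bar r$ in modulus. So the entries of $\partial_u\psi-I$ are at most $40ND^2\eta$, and
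\[
\|\partial_u\psi-I\|\le\frac1{10N},\qquad|\det\partial_u\psi|\le\frac43 .
\]

\emph{Step 4 (proof of \textup{(T1)}).}
For real $z$, the map $\psi(z,\cdot)$ is the identity plus a contraction, hence a diffeomorphism of $\R^N$. By \eqref{eq:d1} for the roots $0$ and $1$, and by \eqref{eq:d2}, it preserves the sign of each inequality that defines $U$. It therefore maps $U(s(0))$ onto $U(s(z))$, and
\begin{equation}\label{eq:moved}
F(x(z),s(z))=\int_{U(s(0))}\prod_iF_i\bigl(x(z),\psi_i(z,u)\bigr)\,\det\partial_u\psi(z,u)\,du .
\end{equation}
Discard the points $u$ at which some $r_{i\alpha}$ is below $2^{-q-3}/(ND)$. This changes \eqref{eq:moved} by at most $2^{-q-1}$.

For every other $u$, \eqref{eq:d1} shows that $z\mapsto(x(\rho z),\psi_i(\rho z,u))$ is a $(P_i,q_2)$-disc. Here $q_2$ is moderate, independent of $u$, and may be taken at least $q+N+4$. By (T1) for the $F_i$ and by (O2), the integrand is a $(\Lambda,q+1)$-regular function of $z$, with $\Lambda$ moderate and independent of $u$.

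The $(\Lambda,q+1)$-regular functions form a convex set containing $0$. By Montel's theorem, this set is closed in the topology of pointwise convergence. An integral of its members over a set of measure at most $1$ therefore belongs to it. Thus \eqref{eq:moved} is $(\Lambda,q)$-regular.

\emph{Step 5 (proof of \textup{(T2)}).}
Let $F^{(l)}$ be the analogue of $F$ for the first $l$ factors, with $F^{(0)}:=\mathbf 1_{s\ge0}$. Then
\[
F^{(l+1)}(x,s)=\int_0^1F^{(l)}(x,s-u)F_{l+1}(x,u)\,du .
\]
Each $F^{(l)}$ vanishes for $s<0$, is constant for $s\ge N$, and satisfies (T1) by Steps 1--4. If $P^*(x,s)\ne0$, none of the singular polynomials of the $F_i$ or of the $F^{(l)}$ vanishes identically above $x$.

Suppose we have piecewise polynomial approximations of $F^{(l)}(x,\cdot)$ on $[0,N]$ and of $F_{l+1}(x,\cdot)$ on $[0,1]$, bounded by $2$ and with $L^1$ errors at most $2^{-m_l}$. Exact integration then gives $F^{(l+1)}(x,s')$ within $3\cdot2^{-m_l}$ at any rational $s'\in[0,N]$. Lemma~\ref{lem:pw}, rescaled to $[0,N]$, turns rounded values of this kind into an approximation of $F^{(l+1)}(x,\cdot)$ with error $2^{-m_{l+1}}$, provided $m_l=2m_{l+1}+O(\log 2N)$. The approximations of the $F_i$ come from the same lemma and from their own property (T2).

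Starting from $m_N=q$, every $m_l$ is at most $2^N(q+O(\log2N))$. This is moderate, and so is the cost of the $N$ stages.
\end{proof}

\begin{corollary}[Integration and rational functions]\label{cor:int}
The integral of a $\Sigma$-tame function in one variable, over a rational interval of bit size $\Sigma^{O(1)}$, is $\Sigma$-tame. The degree of the new singular polynomial is bounded in terms of the old one. A rational function over $\Q(\ii)$ of size $\Sigma^{O(1)}$, whose denominator has no real zero and which is bounded by $2^{\Sigma^{O(1)}}$ on $\R^j$, is $\Sigma$-tame.
\end{corollary}

\begin{proof}
Rescale the interval to $[0,1]$ and apply Proposition~\ref{prop:conv} with $N=1$. Then fix $s$ at the least positive integer for which $P^*(\cdot,s)\not\equiv0$. For the last claim, scale the function and write each of its real and imaginary parts $\phi\in[-1,1]$ as $\phi=-1+\int_{-1}^1\mathbf 1_{u\le\phi}\,du$.
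\end{proof}

When all the variables have been integrated out, the singular polynomial is a nonzero constant. Property (T2) then says that the integral is computed within $2^{-q}$ in moderate time.

\subsection{Evaluation of the head}

\begin{proposition}[Cost of the head]\label{prop:head}
Let $q\ge L$ bound the bit sizes of $\eps$ and of $y\in\Q^k$. Then $\E h(X+y)$ can be computed within $2^{-q}$ in $2^{O(|H|)}q^{O(1)}$ bit operations.
\end{proposition}

\begin{proof}
We may assume $H\ne\emptyset$. Polar coordinates for the $\ell^1$ norm express the Cauchy kernel as a superposition of plane waves:
\[
\prod_{j=1}^k\frac{\tau}{\pi(\tau^2+v_j^2)}=\frac1{(2\pi)^{k}}\int e^{\ii t\cdot v-\tau\|t\|_1}dt=\frac{(k-1)!}{(2\pi)^k}\int_{\|\theta\|_1=1}\frac{d\theta}{(\tau-\ii\theta\cdot v)^{k}} .
\]
On each of the $2^k$ facets, $d\theta$ is the Lebesgue measure in the first $k-1$ coordinates. Convolution with this kernel changes $h$ by at most $k\sqrt\tau(1+1/\eps)$. For a suitable $\tau=2^{-q^{O(1)}}$, it therefore suffices to compute, facet by facet,
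\begin{equation}\label{eq:radon}
\iint h(v+y)\;\E\,(\tau+\ii\theta\cdot v-\ii\theta\cdot X)^{-k}\,d\theta\,dv .
\end{equation}
Here $v$ ranges over a box, and $\theta$ is an affine function of $k-1$ parameters ranging over a simplex.

Replace each $\theta\cdot G_i$ by $\theta\cdot G_i+\delta\xi_i$, where the $\xi_i$ are independent and uniform on $[0,1]$. The expectation changes by at most $k|H|\delta\tau^{-k-1}$, which is negligible for a suitable $\delta=2^{-q^{O(1)}}$. The $i$-th summand now takes values in $[-R,R]$ and has density $\delta^{-1}F_i(\theta,u)$, where
\[
F_i(\theta,u):=\mu\{u-\delta\le\theta\cdot G_i\le u\}.
\]
This function is obtained from a product of two indicators by at most $b$ integrations. By Lemma~\ref{lem:elem} and Corollary~\ref{cor:int} it is $q$-tame, with a singular polynomial of degree $O(1)$. By Proposition~\ref{prop:conv}, the distribution function $\Phi(\theta,s)$ of the perturbed sum agrees on the simplex with a $2^{O(|H|)}q$-tame function.

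Put $\phi(s):=(\tau+\ii\theta\cdot v-\ii s)^{-k}$ and $s_1:=|H|R$. The perturbed expectation equals
\[
\phi(s_1)-\int_{-s_1}^{s_1}\phi'(s)\,\Phi(\theta,s)\,ds .
\]
The functions $\phi$ and $\phi'$ are tame in $(\theta,v,s)$ by Corollary~\ref{cor:int}. So is $h$, since $h_1(u)=\int_0^1\mathbf 1_{-R-\eps\lambda\le u\le1+\eps\lambda}\,d\lambda$. Hence \eqref{eq:radon} reduces to integrals of $2^{O(|H|)}q$-tame functions over boxes of dimension at most $2k$, and Corollary~\ref{cor:int} applies.
\end{proof}

\section{The square-root algorithm (\textsc{Split})}

Put $M:=L$ in case (a) of Theorem~\ref{thm:upper} and $M:=L\bg$ in case (b). Set
\[
N:=\lceil\sqrt p\rceil+1,\qquad\eps:=2^{-(Mp)^{C_0}},\qquad A:=2^NM^{C_1},
\]
where $C_0$ and then $C_1$ are large integer constants. Let $r=M^{O(1)}2^{O(N)}$ be as in Proposition~\ref{prop:band}.

\subsection{The \textsc{Split} algorithm}

\begin{description}[itemsep=1pt]
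\item[$(i)$] Select the head by $N$ rounds of spanners.
\item[$(ii)$] Evaluate $f$ within $A^{-N}$ on the tensor Chebyshev grid of $[-L,L]^{k'}$ with $r$ nodes per axis. Compute a rational polynomial $\tilde f$ within $A^{-N}$ of the interpolant of these values.
\item[$(iii)$] Return $2^n\,\E\tilde f(Z)$ in case (a), and $2^n\,\E[\tilde f(Z)\chi(Y)]$ in case (b). The polynomial cutoff $\chi$ is defined in Section~\ref{sec:rel}.
\end{description}

\subsection{Absolute error}

\begin{proof}[Proof of Theorem~\ref{thm:upper}\textup{(a)}]
The Lipschitz constant of $f$ is at most $2^{(Mp)^{O(1)}}$. The nodes can therefore be replaced by rationals of bit size $(Mp)^{O(1)}$. By Proposition~\ref{prop:head}, step $(ii)$ costs $r^{O(1)}2^{O(N)}(Mp)^{O(1)}$.

Step $(iii)$ needs the moments of $Z$ of order less than $r$ in each variable. For a single block they are obtained by expanding polynomials in at most $b$ variables. As in \cite{HL}, their exponential generating series multiply over the blocks. The exact moments thus cost $(rL)^{O(1)}$ bit operations. The total is $M^{O(1)}2^{O(\sqrt p)}$.

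The Lebesgue constant of the grid is $O(\log^kr)$; see \cite[Chap.~15]{Trefethen}. By Proposition~\ref{prop:band}, $|\tilde f-f|=O(\Omega A^{-N}\log^kr)$ on $[-L,L]^{k'}$. Now $\Omega=O((Mp)^{kC_0})$, $p\le(\log_2A)^2$ and $\log r=O(\log A)$. For $C_1$ large we obtain
\begin{equation}\label{eq:unif}
|\tilde f-f|\le A^{1-N}\le2^{-p}M^{-C_1(N-1)}.
\end{equation}
Together with \eqref{eq:f} and Lemma~\ref{lem:smooth}, this proves the claim.
\end{proof}

\subsection{Relative error}\label{sec:rel}

Since $\mu(K)$ may be exponentially small in $n$, increasing $p$ in part (a) is too expensive. We confine the error \eqref{eq:unif} to the event that the tail is nearly feasible. Put $\delta:=1/(4J)$.

\begin{lemma}[Nearly feasible tails]\label{lem:near}
Under Assumption~\ref{ass:pack}, $\mu(K)\ge M^{-O(J)}$ and $\mu\{Y\le1+\delta\}\le M^{O(N)}\mu(K)$.
\end{lemma}

\begin{proof}
Call block $i$ \emph{small} if $G_i(x_i)\le\delta/J$. The $g_{ij}$ have bounded degree and take values in $[0,\bg]$, so their gradients are $O(\bg)$ on the box. They also have a common zero. Hence each block is small with probability at least some $\beta=M^{-O(1)}$. In particular $\mu(K)\ge\beta^J$.

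Suppose that $Y\le1+\delta$. For each $j$ with $Y_j>1/2$, some tail block has $g_{ij}\ge2\delta$. So there is a set $S$ of at most $k$ tail blocks such that $Y^S:=Y-\sum_{i\in S}G_i\le1-\delta$. For a fixed $S$, if $Y^S\le1-\delta$ and all the blocks of $H\cup S$ are small, then $x\in K$. By independence,
\[
\mu\{Y\le1+\delta\}\le\sum_{|S|\le k}\mu\{Y^S\le1-\delta\}\le(J+1)^k\beta^{-k(N+1)}\mu(K).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}\textup{(b)}]
Let $\chi_1$ be the Bernstein polynomial on $[0,\bg]$ of the indicator of $[0,1+3\delta/4]$, of degree $\lceil8(\bg/\delta)^2\log_2(1/\eps)\rceil$. It takes values in $[0,1]$. By Hoeffding's inequality, it is at least $1-\eps$ on $[0,1+\delta/2]$ and at most $\eps$ on $[1+\delta,\bg]$. Put $\chi(y):=\prod_j\chi_1(y_j)$. Then $\chi(Y)$ is a polynomial in $Z$ of degree $(Mp)^{O(1)}$, so the cost remains $M^{O(1)}2^{O(\sqrt p)}$.

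We have $X\ge0$ and $Y\in[0,\bg]^k$. Hence $f(Z)=0$ unless $Y\le1+\eps\le1+\delta/2$. Writing $\tilde f\chi-f=(\tilde f-f)\chi-f(1-\chi)$ and using \eqref{eq:unif}, we find
\[
\bigl|\E[\tilde f(Z)\chi(Y)]-\E f(Z)\bigr|\le2^{-p}M^{-C_1(N-1)}\mu\{Y\le1+\delta\}+(k+1)\eps .
\]
By Lemma~\ref{lem:near} and $N\ge2$, the first term is at most $2^{-p-1}\mu(K)$ for $C_1$ large. Since $\mu(K)\ge M^{-O(J)}$, the second term and the error of Lemma~\ref{lem:smooth} add up to at most $2^{-p-1}\mu(K)$ for $C_0$ large.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mono}]
Normalize so that $f_{ij}(0)=0$ and $c_j=1$. If $\max_jf_{ij}(1)>2$, bisection finds in polynomial time a rational $t_i$ with $1<\max_jf_{ij}(t_i)\le2$. Otherwise put $t_i:=1$. By monotonicity the set lies in $\prod_i[0,t_i]$. After mapping this box onto $B$, Assumption~\ref{ass:pack} holds with $\bg=2n$.
\end{proof}

\section{Common weights}

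With common weights no head is needed, because homogeneity removes the oscillation from the inversion integral. Inversion in as many variables as there are constraints is classical for polytopes \cite{Barvinok,LZ}.

Assume the hypotheses of Theorem~\ref{thm:common}, and take the $g_{ij}$ without constant terms. Positivity on the coordinate axes shows that each $m/w_l$ is an even integer at most $d$. Let $\kappa_i\le b/2$ be the sum of the $w_l/m$ over block $i$, and let $\kappa:=\sum_i\kappa_i$. For $t\in\R^k$ put
\[
W(t):=\frac1{(1-\ii\sum_jt_j)\prod_j(1+\ii t_j)},\qquad\ell_i(t,x_i):=\sum_j(1+\ii t_j)g_{ij}(x_i).
\]

\begin{proposition}[Rational volume identity]\label{prop:rational}
With each inner integral taken over the whole space of its block,
\begin{equation}\label{eq:rational}
\vol K=\frac{(k+1)^{\kappa+1}}{(2\pi)^k\,\Gamma(1+\kappa)}\int_{\R^k}W(t)\prod_{i=1}^J\left(\frac{b!}{\Gamma(b+1-\kappa_i)}\int\frac{dx_i}{(1+\ell_i(t,x_i))^{b+1}}\right)dt .
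\end{equation}
\end{proposition}

\begin{proof}
Let $\lambda$ be the largest modulus among the $k+1$ forms $t_1,\dots,t_k,\sum_jt_j$, and let $t'_1,\dots,t'_k$ be the other forms. These are unimodular coordinates, and
\[
|W(t)|=O\Bigl((1+\lambda)^{-1/2}\prod_j(1+|t'_j|)^{-1-1/(2k)}\Bigr).
\]
So $W$ is integrable, and $\int_{\|t\|_\infty>T}|W|=O(T^{-1/2})$.

The function $\omega(u):=\int_0^\infty e^{-s}\prod_je^{u_j-s}\mathbf 1_{u_j\le s}\,ds$ is continuous and integrable, and $\int\omega(u)e^{\ii t\cdot u}du=W(t)$. For $u\ge0$, Fourier inversion therefore reads
\[
e^{-(k+1)\max_ju_j}=\frac{k+1}{(2\pi)^k}\int W(t)\,e^{-\sum_j(1+\ii t_j)u_j}\,dt .
\]
Put $u=G(x)$ and integrate over $\R^n$. Since $\vol\{\max_jg_j\le s\}=s^\kappa\vol K$, the left side gives $(k+1)^{-\kappa}\Gamma(1+\kappa)\vol K$. On the right, the integral in $x$ is the product of the $\int e^{-\ell_i}dx_i$. Finally, quasi-homogeneity gives $\int e^{-s\ell_i}dx_i=s^{-\kappa_i}\int e^{-\ell_i}dx_i$ for $s>0$. Integrating this against $s^be^{-s}ds$ yields
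\[
b!\int(1+\ell_i)^{-b-1}dx_i=\Gamma(b+1-\kappa_i)\int e^{-\ell_i}dx_i .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:common}]
The inclusion of the sublevel set in $B$ and quasi-homogeneity give $|1+\ell_i|\ge\max(1,\|x_i\|_\infty^2)$. The inner integrals in \eqref{eq:rational} are thus $O(1)$. Restricting them to $\|x_i\|_\infty\le T$ changes them by $O(1/T)$, uniformly in $t$. Moreover, $K$ contains a cube of side $2^{-O(L)}$ around the origin, so $\vol K\ge2^{-O(L^2)}$.

We may therefore restrict all variables in \eqref{eq:rational} to $[-T,T]$ with $T=2^{(Lp)^{O(1)}}$, and it suffices to compute the result with $(Lp)^{O(1)}$ bits. By Corollary~\ref{cor:int}, $W$ and the truncated inner integrals are $Lp$-tame. So is their product, by Lemma~\ref{lem:elem}. Then $k$ further integrations give the value in time $(Lp)^{O(1)}$. The constants involve only $\pi$, rational powers of $k+1$ and values of $\Gamma$ at rationals of bounded denominator, all computable in polynomial time.
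\end{proof}

\section{Computational lower bounds}

In the argument of Dyer and Frieze \cite{DF}, the volume of a knapsack polytope is a piecewise polynomial function of the threshold, with breakpoints at subset sums. We show that the running example has breakpoints of the same kind, and that $O(J^2)$ bits suffice to detect them.

We start from \textsc{Subset Sum} with $J$ positive integers $a_1,\dots,a_J$ and a target $0<a_0\le\sum_ia_i$, all of $O(J)$ bits. The standard reduction from \textsc{3-Sat} produces such instances, with $J$ linear in the number of variables and clauses, and it can be made parsimonious. Counting the solutions is therefore \#P-hard. By the sparsification lemma \cite{IPZ}, deciding their existence in time $2^{o(J)}$ contradicts ETH.

It suffices to compute, for each $\ell\in\{1,\dots,J\}$, the number $\mathcal N$ of solutions with $\ell$ elements. We may assume that $J$ is large. We may also assume that $\ell$ is odd, after adding if necessary one large item that every solution must contain. Put
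\[
\eta:=\frac{8^{-J}}{\sum_ia_i},\qquad c_i:=1+\eta a_i,\qquad c(S):=\sum_{i\in S}c_i,\qquad\rho:=\frac{\eta}{(J+1)^2}.
\]
Then $\mathcal N$ is the number of sets $S$ with $c(S)=\ell+\eta a_0$, and $2^{-O(J)}\le\rho\le2^{-J}$.

\subsection{Reading a jump from approximate values}

Say that $\Phi$ is \emph{two-sided analytic} at $t_0$ if its restrictions to $(t_0,t_0+\rho)$ and $(t_0-\rho,t_0)$ extend to holomorphic functions $\Phi^+$ and $\Phi^-$ on $|t-t_0|<\rho$, bounded by $2^{O(J)}$. Its \emph{jump of order $\gamma$} is $(\Phi^+-\Phi^-)^{(\gamma)}(t_0)$.

\begin{lemma}[Jump extraction]\label{lem:jump}
For $\gamma\le J$, the jump can be computed within $2^{-J^2+O(J\log J)}$, in polynomial time, from the values of $\Phi$ at $t_0\pm j\rho^2$, $1\le j\le3J$, given within $\rho^{3J}$.
\end{lemma}

\begin{proof}
On each side, interpolate the $3J$ values and differentiate $\gamma$ times at $t_0$. This rule is exact for polynomials of degree less than $3J$, and the moduli of its weights add up to at most $2^{O(J\log J)}\rho^{-2\gamma}$. At the nodes, $\Phi^\pm$ differs from its Taylor polynomial of degree $3J-1$ by at most $2^{O(J)}(3J\rho)^{3J}$. The total error is at most $2^{O(J\log J)}\rho^{J}$.
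\end{proof}

\subsection{A simplex cut by a ball}

Take $\beta_i=1/(tc_i)$ in \eqref{eq:example}. The substitution $|x_i|^2=\sqrt{c_i}\,v_i$ gives
\begin{equation}\label{eq:simplex}
\vol K=\pi^J\Bigl(\prod_i\sqrt{c_i}\Bigr)\Phi_\Delta(t),\qquad\Delta:=\Bigl\{v\in\R^J:v\ge0,\ \sum_i\sqrt{c_i}\,v_i\le1\Bigr\}.
\end{equation}
Here, for a face $F$ of $\Delta$, we write $\Phi_F(t)$ for the $(\dim F)$-dimensional volume of $\{v\in F:|v|^2\le t\}$.

\begin{proposition}[The jump counts solutions]\label{prop:count}
The function $\Phi_\Delta$ is two-sided analytic at $t_0:=1/(\ell+\eta a_0)$. Its jump of order $J-(\ell-1)/2$ equals
\[
\Theta\,\mathcal N\,\bigl(1+O(J^38^{-J})\bigr),
\]
where $\Theta$ is an explicit number depending only on $J$ and $\ell$, with $|\Theta|\ge2^{-O(J\log J)}$.
\end{proposition}

\begin{proof}
\emph{A recursion over faces.}
For $S\ne\emptyset$, let $\Delta_S$ be the face on which $\sum_i\sqrt{c_i}v_i=1$ and $v_i=0$ for $i\notin S$. The point of its affine hull nearest to the origin has coordinates $\sqrt{c_i}/c(S)$ for $i\in S$. It lies in $\Delta_S$ and has squared norm $1/c(S)$.

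Let $F$ be $\Delta$ or a face $\Delta_S$, and let $t_F$ be its squared distance to the origin. If $e:=\dim F\ge1$, then $F$ is a union of pyramids whose apex is its nearest point. Their bases $F'$ are the $\Delta_{S\setminus\{i\}}$ if $F=\Delta_S$, and the single face $\Delta_{\{1,\dots,J\}}$ if $F=\Delta$. Their heights are $\sqrt{t_{F'}-t_F}$.

The point at fraction $\lambda$ of the way from the apex to $v\in F'$ has squared norm $t_F+\lambda^2(|v|^2-t_F)$. Integrating in $\lambda$ and substituting $s=t_F+(t-t_F)/\lambda^2$, we get, for $t>t_F$,
\[
\Phi_F(t)=(t-t_F)^{e/2}\sum_{F'}\frac{\sqrt{t_{F'}-t_F}}2\int_t^\infty\frac{\Phi_{F'}(s)\,ds}{(s-t_F)^{e/2+1}} .
\]
If $e\ge\ell$, then $t_0-t_F\ge1/(4J^2)$, and near $t_0$ this becomes
\begin{equation}\label{eq:rec}
\Phi_F(t)=\Bigl(\frac{t-t_F}{t_0-t_F}\Bigr)^{e/2}\Phi_F(t_0)-\sum_{F'}\frac{\sqrt{t_{F'}-t_F}}2\int_{t_0}^t\Bigl(\frac{t-t_F}{s-t_F}\Bigr)^{e/2}\frac{\Phi_{F'}(s)}{s-t_F}\,ds .
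\end{equation}

\emph{The initial faces.}
Let $|S|=\ell$ and $\gamma_0:=(\ell-1)/2$. For $|t-t_0|<\rho$ the ball does not reach the relative boundary of $\Delta_S$. Hence
\[
\Phi_{\Delta_S}(t)=\frac{\pi^{\gamma_0}}{\gamma_0!}\Bigl(t-\frac1{c(S)}\Bigr)^{\gamma_0}\,\mathbf 1_{t\ge1/c(S)} .
\]
If $S$ is not a solution, then $|1/c(S)-t_0|\ge\rho$. So this function is two-sided analytic and has no jump of order below $\gamma_0$. Its jump of order $\gamma_0$ is $\pi^{\gamma_0}$ if $S$ is a solution, and $0$ otherwise.

\emph{Propagation.}
Formula \eqref{eq:rec} defines $\Phi_F^\pm$ by induction on $e$. On the disc, the powers with exponent $e/2$ are at most $2$ in modulus. Also $\Phi_F(t_0)\le6$, since a unit ball has volume at most $6$ in every dimension. Thus
\[
\sup|\Phi_F^\pm|\le12+O(J^3\rho)\max_{F'}\sup|\Phi_{F'}^\pm|,
\]
and all these functions are $O(1)$.

Subtract the two versions of \eqref{eq:rec}. Each step raises the order of the first possible jump by one, and multiplies the contribution of $F'$ by $-\sqrt{t_{F'}-t_F}/(2(t_0-t_F))$. There are $J-\ell+1$ steps, so the final order is $J-\gamma_0$. The jump of $\Phi_\Delta$ is therefore a sum over the solutions $S$, and over the $(J-\ell)!$ chains $S=S_\ell\subset\dots\subset S_J$ with $|S_j|=j$, of
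\[
\pi^{\gamma_0}\prod_{j=\ell}^J\frac{-\sqrt{t_j-t_{j+1}}}{2(t_\ell-t_{j+1})},\qquad t_j:=\frac1{c(S_j)},\quad t_{J+1}:=0 .
\]
For $\ell\le j\le J$ we have $|t_j-1/j|\le8^{-J}$, and all differences in this product lie between $1/(4J^2)$ and $1$. Replacing each such $t_j$ by $1/j$ thus changes the product by a factor $1+O(J^38^{-J})$. We define $\Theta$ as $(J-\ell)!$ times the resulting expression.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider first the class \eqref{eq:example}. By \eqref{eq:simplex}, the values needed in Lemma~\ref{lem:jump} are obtained from $6J$ volume computations with $L=J^{O(1)}$, $\bg=O(J^2)$ and $p=O(J^2)$. Since $\mathcal N\le2^J$, Proposition~\ref{prop:count} shows that dividing the computed jump by $\Theta$ and rounding gives $\mathcal N$.

For knapsack polytopes, inclusion--exclusion gives
\[
\vol\Bigl\{u\in[0,1]^J:\sum_ic_iu_i\le t\Bigr\}=\frac1{J!\prod_ic_i}\sum_S(-1)^{|S|}\,(t-c(S))_+^J .
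\]
This function is two-sided analytic at $t_0=\ell+\eta a_0$, and its jump of order $J$ is $(-1)^\ell\mathcal N/\prod_ic_i$. Lemma~\ref{lem:jump} again yields $\mathcal N$ with $p=O(J^2)$. In the variables $x_i=2u_i-1$, the instances are in packing form with $\bg=O(J)$.

In both cases the reduction takes polynomial time, which proves \#P-hardness. An algorithm running in time $L^{O(1)}2^{o(\sqrt p)}$ would solve \textsc{Subset Sum} in time $2^{o(J)}$, contradicting ETH.
\end{proof}

\section{Conclusion and outlook}

For a fixed number of block-separable constraints of bounded degree and block size, $p$ bits of the normalized volume cost $2^{O(\sqrt p)}$ times a polynomial in the input length. Under ETH this dependence is optimal. The lower bound holds for two convex constraints whose joint moments are easy to compute, so cheap moments alone do not give cheap precision. A scaling symmetry shared by all the constraints does, under the hypotheses of Theorem~\ref{thm:common}.

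Two questions remain. Our lower bound for quasi-homogeneous constraints uses one particular pair of weights, and we do not know whether every pair of unequal weights leads to the same cost. It is also open whether the square-root law extends to polynomials whose interaction graph has bounded treewidth. Their pushforward moments are still computable in polynomial time, but the head and the tail are no longer independent.

\end{document}
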